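# MIRROR SYMMETRY AND EXACTLY ISOMETRIC GAUSSIAN RANDOM FIELDS ON SPHERES OF REVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask whether a Gaussian random field (GRF) built from independently weighted Laplace eigenfunctions can induce exactly the metric of its index manifold. The heat kernel weights do so up to an error $O(t)$. We consider spheres of revolution with a single nondegenerate equator, in dimension $d\ge2$. If the sphere is mirror symmetric, we construct weights with no error at all, supported above any prescribed frequency. This covers every spheroid. If it is not mirror symmetric and $d\ge3$, we prove that high-frequency weights cannot improve the order of the heat kernel error, measured against the length scale of the field. On every closed surface, the best error with eigenvalues up to $\Lambda$ decays faster than every power of $\Lambda$. We show that this is sharp, and we construct real analytic metrics on $S^2$, arbitrarily close to the round one, for which no weights are exact.

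***Index Terms***— Gaussian random field, heat kernel, pullback metric, isometric immersion, sphere of revolution

## 1. INTRODUCTION

Regression on a Riemannian manifold $(\mathcal M,g)$ calls for a prior that reflects the geometry. A common choice is

$$f=\sum_{j\ge1}\sqrt{a_j}\,Z_j\varphi_j,\tag{1}$$

where the $Z_j$ are independent standard Gaussians, $a_j\ge0$, and the $\varphi_j$ are Laplace eigenfunctions with eigenvalues $\lambda_j$. Zhang, Wang, Xiang and Nehorai [1] take the heat kernel weights $a_j=e^{-t\lambda_j}$, after rescaling each recovered eigenvector by its own constant. They call this field intrinsic because its pullback metric, in the sense of [2], equals $g$ up to a scalar and an error $O(t)$ [1, Theorem 2]. We study how much of that error can be removed by choosing other constants.

The expansion behind their theorem is due to Bérard, Besson and Gallot [3]. Nicolaescu [4] obtained the same order of error for general smooth spectral filters, and Portegies [5] controlled the truncation in terms of geometric bounds. Wang and Zhu [6] reached every order $O(t^l)$ by using the eigenfunctions of a perturbed metric, and then reached an exact isometry by a nonlinear correction. Both steps leave the model (1). Inside the model, exact isometries are classical for isotropy irreducible homogeneous spaces and for minimal submanifolds of spheres [7]. Honda [8] studied the regularity forced by an exact isometry with finitely many eigenfunctions. These results do not decide whether exact weights exist on a general spheroid, or on every surface.

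We answer both questions. Exact weights exist on every mirror symmetric sphere of revolution with a single nondegenerate equator, and they can avoid any bounded range of frequencies. Among spheres of revolution with such an equator and dimension at least three, this property characterizes mirror symmetry. On surfaces the error can be made smaller than every power of the frequency cutoff, but there are nearly round spheres on which it never vanishes. All our results concern the true eigenfunctions, so sampling error plays no part.

## 2. PULLBACK GEOMETRY

In this section, we define the distortion of a field and record the identities that control it.

### 2.1. Spectral Fields

Let $\mathcal M$ be smooth, closed and connected, of dimension $d\ge2$. Integrals over $\mathcal M$ use the volume normalized to mass one, and $\bar u=\int u$. Let $\{\varphi_j\}_{j\ge0}$ be any real orthonormal basis with $-\Delta\varphi_j=\lambda_j\varphi_j$ and $\varphi_0=1$. For a normalized eigenfunction $\varphi$ we write $\langle u\rangle=\int u\varphi^2$, with a subscript $j$ when $\varphi=\varphi_j$.

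**Definition 1.** *A spectral GRF is a field (1), in any such basis, scaled so that $\sum a_j\lambda_j=d$. Its spectrum is $\{\lambda_j:a_j>0\}$. Its pullback metric, distortion and length scale are given by*

$$g_f=\sum a_j\,\mathrm d\varphi_j\otimes\mathrm d\varphi_j,\qquad \delta(f)=\|g_f-g\|_{L^2},\qquad \ell(f)^2=\sum a_j .$$

The scaling gives $g_f$ and $g$ the same mean trace. The equality $g_f=g$ says that $(\sqrt{a_j}\varphi_j)_j$ is an isometric immersion into Hilbert space.

We use the uniform small-time expansion ([3, Theorem 5], see also [6])

$$\sum e^{-t\lambda_j}\mathrm d\varphi_j\otimes\mathrm d\varphi_j\sim\frac{H(t)}{2t}\Big(g+\frac t3\big(\tfrac12\mathrm{Sc}\,g-\mathrm{Ric}\big)+\sum_{i\ge2}t^iE_i\Big).\tag{2}$$

Here $H(t)=\mathrm{vol}(\mathcal M)(4\pi t)^{-d/2}$, $\mathrm{Sc}$ is the scalar curvature, and the $E_i$ are smooth tensors. Also $\sum e^{-t\lambda_j}\varphi_j^2=H(t)(1+O(t))$ in $C^2$. The heat kernel field therefore has $\ell^2\sim2t$ and $\delta=O(\ell^2)$.

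The product rule gives, for every eigenfunction,

$$|\nabla\varphi|^2=\lambda\varphi^2+\tfrac12\Delta(\varphi^2),\qquad \operatorname{div}(\mathrm d\varphi\otimes\mathrm d\varphi)=\tfrac14\,\mathrm d\Delta(\varphi^2).\tag{3}$$

Pairing the second identity with a smooth vector field $X$ yields

$$\int\nabla X(\nabla\varphi,\nabla\varphi)=\tfrac14\langle\Delta\operatorname{div}X\rangle.\tag{4}$$

**Lemma 1.** *For smooth $u,v$ with $\bar u=\bar v=0$, every spectral GRF satisfies*

$$\Big|\sum a_j\big(\lambda_j\langle u\rangle_j+\langle v\rangle_j\big)\Big|\le C_{u,v}\,\delta(f).$$

*Its variance $V=\sum a_j\varphi_j^2$ satisfies $\|V-\ell(f)^2\|_{H^2}\le C\delta(f)$.*

*Proof:* Solve $\Delta^2\zeta=v-\frac12\Delta u$ and put $Y=ug+4\nabla^2\zeta$. By (3) and (4), the sum equals $\int Y\cdot g_f$. Since $\int Y\cdot g=0$, its absolute value is at most $\|Y\|_{L^2}\delta(f)$. For $u=0$, elliptic regularity gives $\|Y\|_{L^2}\le C\|v\|_{H^{-2}}$, and the second claim follows by duality. ∎

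### 2.2. Spheres of Revolution

**Definition 2.** *A sphere of revolution is $S^d$ with a smooth metric*

$$g=\mathrm ds^2+\rho(s)^2g_{S^{d-1}},\qquad 0\le s\le L.$$

*It is simple if the only critical point of $\rho$ is a nondegenerate maximum. It is mirror symmetric if $\rho(L-s)=\rho(s)$.*

Smoothness means that $\rho$ extends to a smooth odd $2L$-periodic function with $\rho'(0)=1=-\rho'(L)$. Every positively curved sphere of revolution is simple. In Sections 3 and 4 we scale so that $\max\rho=1$.

The operator $\Omega=-\Delta_{S^{d-1}}$ is minus a sum of squares of rotation fields, so it is smooth on $\mathcal M$ and commutes with $\Delta$. For a nonconstant joint eigenfunction with $\Omega\varphi=\mu\varphi$, put $\theta=\mu/\lambda$. The angular part of the Dirichlet energy is $\mu\langle\rho^{-2}\rangle\le\lambda$, so $0\le\theta\le1$.

## 3. EXACT ISOMETRY

In this section, we remove the error in (2) altogether by letting the weights depend on $\theta$ as well as $\lambda$.

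**Theorem 1.** *Let $\mathcal M$ be a simple, mirror symmetric sphere of revolution of dimension $d\ge2$. For every $\Lambda>0$ and every integer $m\ge1$, there is a spectral GRF with spectrum in $(\Lambda,\infty)$, with sample paths almost surely in $C^m$, and with $g_f=g$.*

**Remark 1.** No closeness to the round metric is required. The field that we construct uses infinitely many eigenfunctions.

We will make both $\sum a_j\varphi_j^2$ and $\sum a_j\lambda_j\varphi_j^2$ constant. A single frequency band does this up to a high power of its wavelength. We then distribute the remaining error over infinitely many bands while keeping the weights nonnegative.

### 3.1. One Frequency Band

Fix a joint eigenbasis. Put $y=\rho^2\in[0,1]$, and let $\|\cdot\|_r$ be the norm of $C^r[0,1]$. We use Whitney's theorem on even functions [9], applied at the poles and at the nondegenerate equator. It shows that a smooth function $U(s)$ invariant under $s\mapsto-s$ and $s\mapsto L-s$ has the form $u(y(s))$, with

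$$\|u\|_r\le C_r\|U\|_{C^{2r}}.\tag{5}$$

For real $F\in C_c^\infty(0,\infty)$, $w\in C^\infty[0,1]$ and $0<h\le1$, set

$$D_hw=h^d\sum_jF(h^2\lambda_j)\,w(\theta_j)\,\varphi_j^2 .$$

This function is invariant under $O(d)$ and the mirror, so it is a smooth function of $y$. Let $Aw(y)=\mathbb E\,w(y\tau)$, where $\tau$ has the law $\mathrm{Beta}(\alpha,\frac12)$ and $\alpha=\frac{d-1}2$.

**Lemma 2.** *There are linear operators $A_i$ with $\|A_iw\|_r\le C_{i,r}\|w\|_{r+3i}$ such that, for all integers $N\ge1$ and $r\ge0$,*

$$\Big\|D_hw-\sum_{i<N}h^iA_iw\Big\|_r\le C_{N,r}\,h^{N/2-2r-d}\,\|w\|_{3N+r+2}.\tag{6}$$

*The leading term is $A_0=c\big(\int_0^\infty F(\lambda)\lambda^{d/2-1}\mathrm d\lambda\big)A$, with $c>0$ independent of $F$. The operator $A$ is invertible on $C^\infty[0,1]$, and $\|A^{-1}w\|_r\le C_r\|w\|_{r+1}$.*

*Proof:* Define $\mathrm{Op}_h(b)=\sum_\nu\chi_\nu\mathrm{Op}^\nu_h(b)\chi_\nu$, using the standard semiclassical quantization in finitely many charts and $\sum\chi_\nu^2=1$. On the diagonal, the kernel of $h^d\mathrm{Op}_h(b)$ is $c_0\int_{T_x^*\mathcal M}b\,\mathrm d\xi$, with $c_0=\mathrm{vol}(\mathcal M)(2\pi)^{-d}$.

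Choose real $G,\chi\in C_c^\infty(0,\infty)$ with $G(\lambda)=1/\lambda$ and $\chi=1$ near $\operatorname{supp}F$. Put

$$\Theta=h^2\Omega\,G(-h^2\Delta),\qquad \Pi=\chi(-h^2\Delta),\qquad \Sigma=\{|\xi|^2\in\operatorname{supp}F\}.$$

We use the following standard facts from the functional calculus and the symbol calculus [10, Chapters 4, 9, 14], [11, Chapters 7, 8].

(i) We have $F(-h^2\Delta)\sim\sum h^i\mathrm{Op}_h(b_i^0)$, where the $b_i^0$ are supported in $\Sigma$ and $b_0^0=F(|\xi|^2)$. The bounded self-adjoint operator $\Theta$ has a similar expansion with compactly supported symbols. Call its principal symbol $p$.

(ii) Let $b$ be supported in $\Sigma$ and bounded in $S_{1/6}$, meaning that $|\partial^\gamma b|\le C_\gamma h^{-|\gamma|/6}$. Then

$$\Theta\,\mathrm{Op}_h(b)=\sum_{n<N}h^n\mathrm{Op}_h(\mathcal L_nb)+O_{L^2\to L^2}(h^{2N/3}),$$

where $\mathcal L_0=p$ and $\mathcal L_n$ is a differential operator of order at most $2n$. Moreover, the kernel of $\mathrm{Op}_h(b)-\Pi\,\mathrm{Op}_h(b)\Pi$ is $O(h^\infty)$ in $C^\infty$.

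We first treat $w_k(\theta)=e^{\mathrm ik\theta}$ for real $k$. The function $D_hw_k$ is $h^d$ times the diagonal of the kernel of $U(k)=e^{\mathrm ik\Theta}F(-h^2\Delta)$. Define $b_i(x,\xi,k)$ by

$$b_i|_{k=0}=b_i^0,\qquad \partial_kb_i=\mathrm i\sum_{n=1}^ie^{-\mathrm ikp}\mathcal L_n\big(e^{\mathrm ikp}b_{i-n}\big).$$

By induction, $b_i$ is supported in $\Sigma$ and is a polynomial in $k$ of degree at most $3i$. Set $U_N=\mathrm{Op}_h(e^{\mathrm ikp}\sum_{i<N}h^ib_i)$.

Suppose $|k|\le h^{-1/6}$. Then $h^ie^{\mathrm ikp}b_i$ is bounded in $h^{i/2}S_{1/6}$. Applying (ii) to it with $N-i$ terms gives

$$\|(\partial_k-\mathrm i\Theta)U_N\|\le C\sum_{i<N}h^{i/2+2(N-i)/3}\le Ch^{N/2+1/6}.$$

Since $e^{\mathrm ik\Theta}$ is unitary, Duhamel's formula yields $\|U-U_N\|\le Ch^{N/2}$.

By Sobolev embedding, $\Pi:L^2\to C^l$ has norm $O(h^{-l-d})$. For any bounded operator $R$, the kernel of $\Pi R\Pi$ thus has $C^{2r}$ norm at most $Ch^{-2r-2d}\|R\|$. As $U=\Pi U\Pi$, we obtain

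$$D_hw_k=c_0\sum_{i<N}h^i\int_{T_x^*\mathcal M}e^{\mathrm ikp}b_i\,\mathrm d\xi+O_{C^{2r}(\mathcal M)}(h^{N/2-2r-d}).\tag{7}$$

Restrict (7) to a closed meridian, parametrized by $s\in\mathbb R/2L\mathbb Z$. Use a smooth orthonormal frame along it whose first vector is tangent to it. On $\Sigma$ we then have $p=y(s)\tau(\xi)$, where $\tau(\xi)=1-\xi_1^2/|\xi|^2$.

Now average (7) over the four maps generated by $s\mapsto-s$ and $s\mapsto L-s$. The left side and $y$ are unchanged. By (5), each averaged $b_i$ is a smooth function $\tilde b_i(y,\xi,k)$, and the averaged remainder obeys the same bound in $\|\cdot\|_r$. Define

$$A_iw(y)=c_0\int_{\mathbb R^d}\big[\tilde b_i(y,\xi,-\mathrm i\partial_\theta)w\big]\big(y\tau(\xi)\big)\,\mathrm d\xi.$$

This operator loses at most $3i$ derivatives. For $w=w_k$ with $|k|\le h^{-1/6}$, we have shown that the left side of (6) is $O(h^{N/2-2r-d})$.

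For $|k|>h^{-1/6}$, use the separate bounds $\|D_hw_k\|_r\le Ch^{-2r-d}$ and $\|h^iA_iw_k\|_r\le Ch^i|k|^{3i+r}$. Since $h^{1/2}|k|^3\ge1$, both are at most $Ch^{N/2-2r-d}|k|^{3N+r}$. A general $w$ has a compactly supported extension to $\mathbb R$ with

$$\int|\hat w(k)|(1+|k|)^{3N+r}\mathrm dk\le C\|w\|_{3N+r+2}.$$

Fourier inversion now proves (6). By uniqueness of the expansion, the $A_i$ preserve real functions.

Polar coordinates in $\xi$ give the formula for $A_0$. To invert $A$, define $A'$ in the same way with the law $\mathrm{Beta}(\alpha+\frac12,\frac12)$. The beta moments give $AA'y^n=\frac{\alpha}{\alpha+n}y^n$. Hence $A^{-1}=A'(1+\alpha^{-1}y\partial_y)$ on polynomials, and by density on $C^\infty[0,1]$. ∎

Fix nonzero, nonnegative $F_1\in C_c^\infty(1,2)$ and $F_2\in C_c^\infty(3,4)$. For a pair of functions $W=(W^1,W^2)$ on $[0,1]$, define the possibly signed weights

$$a_j[h,W]=h^d\big(F_1(h^2\lambda_j)W^1(\theta_j)+F_2(h^2\lambda_j)W^2(\theta_j)\big).$$

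Write $Ta=(\sum a_j\varphi_j^2,\ \sum a_j\lambda_j\varphi_j^2)$ and $J_h=\operatorname{diag}(1,h^2)$.

Apply Lemma 2 to $F_1,F_2,\lambda F_1,\lambda F_2$. It expands $J_hTa[h,W]$ as $\sum h^i\mathbf A_iW$, with the remainder bound (6). The operator $\mathbf A_0$ is $A$ times a constant $2\times2$ matrix. The ratio of the lower entry to the upper entry lies in $(1,2)$ in the first column and in $(3,4)$ in the second, so this matrix is invertible.

**Lemma 3.** *Fix $r$. There are linear maps $Q_h$ with the following property. If $1\le K\le h^{-1/10}$ and a pair $e$ satisfies $\|e\|_l\le C_lK^l$ for all $l$, then*

$$\|Q_he\|_0\le CK,\qquad \|J_hTa[h,Q_he]-e\|_r\le Ch^3,$$

*with $C$ independent of $h$ and $K$. For fixed smooth $e$, we have $Q_he=\mathbf A_0^{-1}e+O(h)$ uniformly on $[0,1]$.*

*Proof:* Put $\mathbf B_0=\mathbf A_0^{-1}$ and $\mathbf B_i=-\mathbf A_0^{-1}\sum_{n=1}^i\mathbf A_n\mathbf B_{i-n}$. By induction, $\mathbf B_i$ loses at most $4i+1$ derivatives. Let $Q_h=\sum_{i<N}h^i\mathbf B_i$. Since $hK^4\le1$, we have $\|Q_he\|_l\le CK^{l+1}$ for each $l$.

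In $\sum_{n<N}h^n\mathbf A_nQ_he-e$, all terms of order less than $N$ cancel. The remaining terms and the remainder (6) are bounded in $\|\cdot\|_r$ by

$$C(hK^4)^NK^{r+1}+Ch^{N/2-2r-d}K^{3N+r+3}.$$

Because $K\le h^{-1/10}$, this is $O(h^3)$ once $N$ is large in terms of $r$ and $d$. ∎

### 3.2. Summing the Bands

*Proof of Theorem 1:* Fix an integer $r\ge22$, and put $h_n=2^{-10n}h$ for $n\ge0$.

We start with positive weights that are nearly correct. Let $\mathbf c=\mathbf A_0(1,1)$, which is a constant vector, and put

$$W_n^0=2^{-n(r-1)}Q_{h_n}\mathbf c=2^{-n(r-1)}\big((1,1)+O(h)\big).$$

Lemma 3 with $K=1$ gives

$$\sum_nTa[h_n,W_n^0]=\sum_n2^{-n(r-1)}J_{h_n}^{-1}\mathbf c+e^0,\qquad\|e^0\|_r\le C\sum_nh_n\le Ch.\tag{8}$$

The constant series on the right converges because $r-1>20$.

Next we cancel $e^0$. Extend a pair $e\in C^r[0,1]$ to $\mathbb R$ by a bounded linear extension operator, and take its Littlewood–Paley decomposition. This gives a uniformly convergent sum $e=\sum_{n\ge0}e_n$, linear in $e$, with

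$$\|e_n\|_l\le C_l2^{n(l-r)}\|e\|_r\qquad(l\ge0).$$

Assign the $n$th piece to the $n$th band by setting $W_n(e)=Q_{h_n}J_{h_n}e_n$. Lemma 3 with $K=2^n$ and linearity give

$$\|W_n(e)\|_0\le C2^{-n(r-1)}\|e\|_r,\qquad\|Ta[h_n,W_n(e)]-e_n\|_r\le Ch_n\|e\|_r .$$

Therefore $\sum_nTa[h_n,W_n(e)]=e+\mathcal Ke$, where $\mathcal K$ has norm $O(h)$ on $C^r$. For small $h$, a Neumann series solves $e+\mathcal Ke=-e^0$ with $\|e\|_r\le Ch$. Then

$$W_n:=W_n^0+W_n(e)=2^{-n(r-1)}\big((1,1)+O(h)\big),$$

uniformly in $n$ and on $[0,1]$. For small $h$, every $W_n$ is thus positive.

The weights $a=\sum_na[h_n,W_n]$ are nonnegative and vanish for $\lambda_j\le h^{-2}$. We take $h^{-2}>\Lambda$. By (8), $Ta$ is a pair of positive constants, and we rescale so that the second equals $d$.

We also have $a_j=O(\lambda_j^{-(r-1)/20})$. If $r$ was chosen large enough, Weyl's law and Sobolev embedding show that $f\in C^m$ almost surely and that (3) can be summed term by term. This gives $\operatorname{tr}g_f=d$ and $\operatorname{div}g_f=0$.

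Finally, $g_f$ is $O(d)$-invariant, since the weights depend only on $(\lambda_j,\mu_j)$. The trace-free tensor $g_f-g$ therefore has the form

$$\beta(s)\Big(\mathrm ds^2-\frac{\rho^2}{d-1}\,g_{S^{d-1}}\Big).$$

Its divergence vanishes exactly when $(\rho^d\beta)'=0$. Since $\beta$ is bounded and $\rho(0)=0$, we conclude that $\beta=0$. ∎

## 4. ASYMMETRIC SPHERES

In this section, we show that for $d\ge3$ the symmetry in Theorem 1 is necessary.

**Theorem 2.** *Let $\mathcal M$ be a simple sphere of revolution of dimension $d\ge3$ that is not mirror symmetric. There are $c,\Lambda_0>0$ such that every spectral GRF satisfies*

$$\delta(f)\ge c\sum_ja_j\Big(1-\frac{\Lambda_0}{\lambda_j}\Big).\tag{9}$$

*In particular, $\delta(f)\ge\frac c2\ell(f)^2$ if the spectrum lies above $2\Lambda_0$.*

Together with Theorem 1, this gives a characterization.

**Corollary 1.** *A simple sphere of revolution of dimension $d\ge3$ is mirror symmetric if and only if, for every $\Lambda$, it carries a spectral GRF with spectrum above $\Lambda$ and $g_f=g$.*

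**Remark 2.** The order $\ell^2$ is attained by the heat kernel with its eigenvalues up to $2\Lambda_0$ deleted. The bound also applies when the heat kernel weights are multiplied by arbitrary factors lying between two fixed positive constants. In that case $\ell^2\asymp t$ and $\sum a_j/\lambda_j=o(t)$, so $\delta\ge c't$ for small $t$.

*Proof of Theorem 2:* Let $\varphi$ be a normalized nonconstant joint eigenfunction, and let $\chi$ be a smooth radial function on $\mathcal M$. The field $X=\rho\chi\,\partial_s$ is smooth, with

$$\nabla X=(\rho\chi)'g-\rho^3\chi'g_{S^{d-1}},\qquad\operatorname{div}X=(\rho\chi)'+(d-1)\rho'\chi.$$

Equations (3) and (4) give the Pohozaev-type identity

$$\lambda\langle(\rho\chi)'\rangle-\mu\langle\chi'/\rho\rangle=\tfrac14\big\langle\Delta\big((d-1)\rho'\chi-(\rho\chi)'\big)\big\rangle.\tag{10}$$

We use it in two ways. For smooth radial $w$, the choice $\chi=\int_0^s\rho w$ gives

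$$\theta\langle w\rangle=\langle(\rho\chi)'\rangle+O(1/\lambda).\tag{11}$$

Next put $u_k=\rho^{2k}\rho'$, which is smooth and has mean zero. The choice $\chi=\rho^{2k}$ gives

$$(2k+1)\lambda\langle u_k\rangle=2k\,\theta\,\lambda\langle u_{k-1}\rangle+\tfrac{d-2-2k}4\langle\Delta u_k\rangle,\tag{12}$$

where the first term on the right is absent for $k=0$. Since $\theta\le1$, induction using (11) and (12) produces smooth radial functions $v_k$ with

$$\big|\lambda\langle u_k\rangle-\langle v_k\rangle\big|\le C_k/\lambda.\tag{13}$$

Distinct eigenspaces of $\Omega$ are orthogonal against every radial weight. Hence (13) holds for every normalized nonconstant eigenfunction of $\Delta$.

We now compute $\bar v_k$. The trace of (2), combined with (3), gives

$$\sum e^{-t\lambda_j}\lambda_j\varphi_j^2=H(t)\Big(\frac d{2t}+\frac{d-2}{12}\mathrm{Sc}+O(t)\Big).$$

Sum (13) with the weights $e^{-t\lambda_j}/H(t)$ and let $t\to0$. The error tends to zero, so $\bar v_k=\frac{d-2}{12}\int u_k\mathrm{Sc}$. The scalar curvature is

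$$\mathrm{Sc}=-2(d-1)\frac{\rho''}\rho+(d-1)(d-2)\frac{1-\rho'^2}{\rho^2}.$$

One integration by parts then gives, for $k\ge1$,

$$\bar v_k\int_0^L\rho^{d-1}\mathrm ds=\frac{k(d-1)(d-2)}6\int_0^L\rho^{2k+d-3}\rho'^3\,\mathrm ds.\tag{14}$$

Let $\sigma_+(r)$ and $\sigma_-(r)$ be the values of $|\rho'|$ where $\rho=r$, on the increasing and decreasing branches. The last integral in (14) equals

$$\int_0^1r^{2k+d-3}\big(\sigma_+(r)^2-\sigma_-(r)^2\big)\,\mathrm dr.$$

If it vanished for all $k\ge1$, the Weierstrass theorem would give $\sigma_+=\sigma_-$. The distances $\int_0^r\mathrm dr'/\sigma_\pm(r')$ from the two poles to the level $r$ would then agree, and $\mathcal M$ would be mirror symmetric. Thus $\bar v_k\ne0$ for some $k$.

Apply Lemma 1 with $u=u_k$ and $v=\bar v_k-v_k$. By (13),

$$|\bar v_k|\sum a_j-C_k\sum a_j/\lambda_j\le C\delta(f),$$

which is (9). ∎

**Remark 3.** An Abel transform at leading order, with the asymmetry of the profile appearing at a later order, is familiar from Zelditch's work on the inverse spectral problem [12].

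## 5. SURFACES

In this section, we take $d=2$, where the obstruction (14) vanishes. For large $\Lambda$, let $\delta_\Lambda$ be the infimum of $\delta(f)$ over spectral GRFs with spectrum in $(0,\Lambda]$. By Weyl's law, $\Lambda$ is comparable to the number of eigenpairs kept in the truncated kernel of [1].

### 5.1. Approximation to Every Order

**Proposition 1.** *On every closed surface, $\delta_\Lambda=O(\Lambda^{-k})$ for every $k$.*

*Proof:* We use Richardson extrapolation in a form that keeps the weights positive. On a surface $\mathrm{Ric}=\frac12\mathrm{Sc}\,g$. Hence (2) equals $ct^{-2}g$, plus a polynomial in $t$ of degree less than $m$, plus $O(t^m)$. The weights

$$e^{-t\lambda}(1-e^{-t\lambda})^m=\sum_{i=0}^m(-1)^i\binom mi e^{-(i+1)t\lambda}$$

take an $m$th difference, which annihilates the polynomial. They give the tensor $c_mt^{-2}g+O(t^m)$, where $c_m=c\int_0^\infty\lambda e^{-\lambda}(1-e^{-\lambda})^m\mathrm d\lambda>0$.

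Take $t=\Lambda^{-1/2}$. By (2) at time $t/2$, the terms with $\lambda_j>\Lambda$ contribute $O(t^{-2}e^{-\sqrt\Lambda/2})$. Deleting them and normalizing gives $\delta_\Lambda=O(\Lambda^{-(m+2)/2})$. ∎

### 5.2. Surfaces with No Exact Field

**Theorem 3.** *Every $C^\infty$ neighborhood of the round metric on $S^2$ contains the following metrics of revolution.*

*(a) A real analytic metric for which no spectral GRF satisfies $g_f=g$.*

*(b) For any given $\omega:[1,\infty)\to(0,\infty)$ with $\sup_\Lambda\Lambda^k\omega(\Lambda)<\infty$ for all $k$, a smooth metric with $\delta_\Lambda\ge\omega(\Lambda)$ for all large $\Lambda$.*

**Remark 4.** Part (a) allows every eigenbasis, all frequencies and infinitely many nonzero weights. Part (b) shows that Proposition 1 cannot be replaced by any single rate that decays faster than all powers.

We construct a surface on which every nonconstant eigenfunction is larger in modulus at the north pole than at the south pole, unless it vanishes at both. The tool is the Gel'fand–Levitan change of norming constants [13, 14]. Its finite-rank version for Legendre polynomials appears in [15]. We verify the infinite-rank version that we need.

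*Proof of Theorem 3:*

*Step 1: the transformation.* Let $P_i$, $i\ge0$, be the orthonormal Legendre polynomials on $[-1,1]$. The functions $\psi_i(s)=\sqrt{\sin s}\,P_i(\cos s)$ form an orthonormal basis of $L^2(0,\pi)$. They satisfy $\psi_i''=(q-\nu_i)\psi_i$, where $\nu_i=i(i+1)$ and $q=\psi_0''/\psi_0$.

Put $c_0=0$. For $i\ge1$ and small $\epsilon>0$, put

$$c_i=\epsilon4^{-i}\ \text{ in case (a)},\qquad c_i=\epsilon\sup_{\Lambda\ge i^2}\Lambda^2\omega(\Lambda)\ \text{ in case (b)}.$$

These numbers lie in $(0,1]$ and decay faster than every power of $i$. In the space of square-summable sequences, define

$$v=(\sqrt{c_i}\,\psi_i)_{i\ge1},\qquad\Gamma=I+\int_0^svv^{\mathsf T},\qquad z=\Gamma^{-1}v,\qquad\beta=v^{\mathsf T}z,$$

$$m_i=\int_0^sv\psi_i,\qquad\tilde\psi_i=\psi_i-z^{\mathsf T}m_i,\qquad\tilde q=q-2\beta'.$$

The inverse exists because $\Gamma\ge I$. Let $\mathsf D=\operatorname{diag}(\nu_i)_{i\ge1}$. The components of $v$, of $m_i$ and of $z=v-(\Gamma-I)z$ decay rapidly, so $\mathsf D$ may be applied to them.

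We have $v''=(q-\mathsf D)v$, and the Wronskians of the $\psi_i$ vanish at $s=0$. Consequently

$$\Gamma\mathsf D-\mathsf D\Gamma=v'v^{\mathsf T}-vv'^{\mathsf T},\qquad(\nu_i-\mathsf D)m_i=v'\psi_i-v\psi_i'.\tag{15}$$

Differentiating $\Gamma z=v$ twice, and using the first identity, we find

$$\Gamma z''=v''-\beta'v-\beta v'-(v^{\mathsf T}z')v,\qquad\Gamma\mathsf Dz=\mathsf Dv+\beta v'-(v'^{\mathsf T}z)v.$$

Their sum is $\tilde qv$, so $z''=(\tilde q-\mathsf D)z$. The second identity in (15) now gives

$$\tilde\psi_i''=\psi_i''-z''^{\mathsf T}m_i-(z'^{\mathsf T}v+\beta')\psi_i-\beta\psi_i'=(\tilde q-\nu_i)\tilde\psi_i.\tag{16}$$

The map $\psi_i\mapsto\tilde\psi_i$ is the identity minus an integral operator whose kernel is $O(\epsilon)$. It is therefore invertible, and the $\tilde\psi_i$ are complete in $L^2(0,\pi)$.

*Step 2: the surface.* Write $\tilde\psi_i=\sqrt{\sin s}\,\tilde P_i(x)$ with $x=\cos s$, and put $\mathbf P=(\sqrt{c_i}P_i)_{i\ge1}$. Then

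$$\tilde P_i(x)=P_i(x)-\mathbf P(x)^{\mathsf T}\Big(I+\int_x^1\mathbf P\mathbf P^{\mathsf T}\Big)^{-1}\int_x^1\mathbf PP_i.$$

By Markov's inequality, $\mathbf P$ is smooth on $[-1,1]$. In case (a) it is holomorphic near this interval, by Bernstein's bound for polynomials on ellipses. The $\tilde P_i$ inherit these properties. Orthonormality gives

$$\tilde P_i(1)=P_i(1),\qquad\tilde P_i(-1)=\frac{P_i(-1)}{1+c_i}.\tag{17}$$

The function $R=\tilde P_0/P_0$ satisfies $R(\pm1)=1$ and tends to $1$ in $C^\infty$ as $\epsilon\to0$. Set

$$\rho(s)=R(\cos s)^2\sin s,\qquad g=\mathrm ds^2+\rho^2\mathrm d\phi^2.$$

The difference between $g$ and the round metric is $\frac{R^4-1}{1-x^2}(\sin^2\!s\,\mathrm d\phi)^2$, and $\sin^2\!s\,\mathrm d\phi$ is an analytic one-form on $S^2$. Hence $g$ is smooth, is analytic in case (a), and tends to the round metric in $C^\infty$.

Since $\rho$ is a constant multiple of $\tilde\psi_0^2$, equation (16) shows that $\tilde\psi_i/\tilde\psi_0=\tilde P_i/\tilde P_0$ is a smooth radial eigenfunction of $g$ with eigenvalue $\nu_i$. By completeness, every radial eigenfunction is a multiple of one of these.

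Let $o_+$ and $o_-$ be the poles $s=0$ and $s=\pi$. Averaging an eigenfunction over rotations preserves its values at the poles. Since $|P_i(1)|=|P_i(-1)|$, (17) shows that every nonconstant eigenfunction $\varphi$ either vanishes at both poles, or has eigenvalue $\nu_i$ for some $i\ge1$ and satisfies $|\varphi(o_+)|=(1+c_i)|\varphi(o_-)|$. In the second case,

$$\varphi(o_+)^2-\varphi(o_-)^2\ge\tfrac12c_i\,\varphi(o_+)^2.\tag{18}$$

*Step 3: part (a).* Suppose that $g_f=g$ almost everywhere. Each partial sum of $g_f$ is then at most $g$ everywhere, by continuity. Thus the map $(\sqrt{a_j}\varphi_j)_j$ is 1-Lipschitz, and $V=\sum a_j\varphi_j^2$ is continuous. Lemma 1 gives $V\equiv\ell(f)^2>0$. But if $V(o_+)>0$, then (18) gives $V(o_+)>V(o_-)$, a contradiction.

*Step 4: part (b).* Let $f$ have spectrum in $(0,\Lambda]$, so that $\ell(f)^2\ge2/\Lambda$. On a surface $H^2\subset C^0$, so Lemma 1 gives $|V-\ell(f)^2|\le C\delta(f)$ everywhere. Hence either $C\delta(f)\ge1/\Lambda$ or $V(o_+)\ge1/\Lambda$.

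Whenever $0<\nu_i\le\Lambda$, we have $c_i\ge\epsilon\Lambda^2\omega(\Lambda)$. In the second case, (18) therefore yields

$$2C\delta(f)\ge V(o_+)-V(o_-)\ge\tfrac12\epsilon\Lambda\,\omega(\Lambda).$$

In both cases $\delta(f)\ge\omega(\Lambda)$, once $\Lambda$ exceeds a threshold independent of $f$. ∎

## 6. CONCLUSION

We have studied how far the pullback theorem of [1] can be improved by reweighting the eigenfunctions. On simple mirror symmetric spheres of revolution, its error can be removed entirely. On all other simple spheres of revolution of dimension at least three, its order is optimal among high-frequency fields. On closed surfaces every polynomial order is attainable, but exact isometry can fail for nearly round analytic metrics. We have not determined which asymmetric surfaces carry an exact field, or whether low frequencies can restore exactness on some asymmetric spheres of higher dimension.
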